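# One-Point Feedback Pays for the $d$ Slowest Modes of Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex minimization from single function values corrupted by a hidden Markov chain. In dimension $d$, the best known complexity is proportional to $d^2+d\tau$, where $\tau$ is the mixing time, and this is optimal for the worst chain. We determine what a *given* chain costs. The term $d\tau$ is replaced by a truncated Kemeny constant $K_d$, the sum of the $d$ largest eigenvalues of the chain's long-run covariance operator. For a two-state chain or a walk on a cycle, $K_d\lesssim\tau$, so slow mixing is free up to $\tau\simeq d^2$. Our method stretches its probes along its own estimation errors and never observes the states. For well-conditioned problems at high accuracy, we prove a matching lower bound around every finite ergodic chain. The bounds agree up to a universal constant for noise of bounded variance. For uniformly bounded noise they agree up to $\log d$, with an $L^1$ version of $K_d$.

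## 1 Introduction

A running system is often tuned by trying one parameter value at a time and recording the result. The measurements are affected by a hidden environment that changes slowly, such as the load on a server or the position of a token in a network. This is zero-order optimization with *one-point feedback* and *Markovian noise*.

Existing theory describes the environment by its mixing time. Yet a switch with two positions and a system with thousands of slowly changing components can have the same mixing time. We show that their costs can differ by a factor of the dimension, and we identify the quantity responsible.

### 1.1 Related works

⋄ **Zero-order methods.** One-point methods usually estimate the gradient of a smoothed objective [2]. For well-conditioned $\mu$-strongly convex functions and independent noise of level $\sigma$, reaching $\mathbb E\|x-x^*\|^2\le\varepsilon$ takes order $d^2\sigma^2/(\mu^2\varepsilon^2)$ calls [3, 4]. General convex functions are treated in [5, 6]. Ellipsoidal probes have been fitted to the domain or the curvature [7, 8, 9], and to past gradient estimates [10]. We fit them to the noise. Our averaging recursion is modelled on the minimum-norm iteration for Goldstein subgradients [11, 12].

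⋄ **Markovian first-order methods.** Here the worst-case statistical cost is multiplied by $\tau$ [13, 14]. Finer bounds use hitting times [15] or the Poisson equation [16]. The long-run covariance is the classical efficiency bound for estimating stationary means [17], and Mou et al. [18] prove local minimax bounds of this type for linear stochastic approximation. We borrow the perturbation of the kernel from this line of work.

⋄ **Question.** The closest work is by Prokhorov, Chebykin, Gasnikov and Beznosikov [1]. They prove that the worst-case one-point complexity scales as $d^2+d\tau$. Their hard chain holds a $d$-dimensional Gaussian vector fixed for about $\tau$ steps, so it has a separate slow mode for each coordinate. Their estimator, however, can have variance proportional to $d\tau$ even when there is only one slow mode (Proposition 1). *What does a particular chain really cost?*

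### 1.2 Our contribution

⋄ **A spectral upper bound.** We replace $d\tau$ by $K_d$, defined in (2). It is always at most $8d\tau$. For reversible chains it is at most twice the sum of the $d$ largest relaxation times. We need neither reversibility nor any regularity of the noise in $x$.

**Table 1.** Leading terms of the oracle complexity.

| | Prokhorov et al. [1] | This paper |
|---|---|---|
| Smooth | $\tilde O\big((d^2+d\tau)\frac{L\sigma^2}{\mu^3\varepsilon^2}\big)$ | $O\big((d^2+K_d)\frac{L\sigma^2}{\mu^3\varepsilon^2}\big)$ |
| Non-smooth | $\tilde O\big((d^2+d\tau)\frac{G^2\sigma^2}{\mu^4\varepsilon^3}\big)$ | $O\big((d^2+K_d)\frac{G^2\sigma^2}{\mu^4\varepsilon^3}\big)$ |
| Smooth, lower bound | $(d^2+d\tau)\frac{\sigma^2}{\mu^2\varepsilon^2}$, worst chain | $(d^2+K_d)\frac{\sigma^2}{\mu^2\varepsilon^2}$, around every finite chain |

⋄ **Lower bounds.** For $L\simeq\mu$, the leading term is optimal in an arbitrarily small neighbourhood of each finite ergodic chain.

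⋄ **Scope.** Our bound has a lower-order term that is polynomial in $d$ and $\tau$, so the improvement concerns high accuracy. Some such restriction is necessary (Appendix B.2). We do not claim that the dependence on $L/\mu$ or the non-smooth bound is optimal.

*Notation.* The symbols $\lesssim$ and $\simeq$ hide universal constants, and $\tilde O$ also hides logarithms of the parameters. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm.

## 2 Main results

Consider
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{Z\sim\pi}F(x,Z),\tag{1}$$
with $F$ measurable. The $k$-th oracle call, at any point $x$, returns only the number $F(x,Z_k)$. Put $h(x,z)=F(x,z)-f(x)$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** The function $f$ is convex on $\mathbb R^d$. It has a minimizer $x^*$ in a known ball $X=\{x:\|x-x^0\|\le R\}$ and is $\mu$-strongly convex on $X$.

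**Assumption 3.** The chain $(Z_k)$ is stationary, with kernel $Q$ and invariant law $\pi$. For some integer $\tau\ge1$ and all $k,z,z'$,
$$\mathrm{TV}\big(Q^k(z,\cdot),Q^k(z',\cdot)\big)\le4^{-\lfloor k/\tau\rfloor}.$$

We treat two noise models. The second is the one assumed in the upper bounds of [1].

**Assumption 4 (variance).** For all $x,z$, we have $\mathbb E_\pi h(x,Z)^2\le\sigma^2$ and $|h(x,z)|\le H$, where $H\ge\sigma$.

**Assumption 4′ (uniform).** Assumption 4 holds with $H=\sigma$.

The bound $H$ will affect only lower-order terms.

Let $L_0^2$ be the space of mean-zero functions in $L^2(\pi)$. The *long-run covariance operator* on $L^2_0$ is
$$\Gamma=I+\sum_{k\ge1}\big(Q^k+(Q^*)^k\big),\qquad\text{so that}\quad \langle\phi,\Gamma\phi\rangle=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{k=1}^n\phi(Z_k).$$
Take $\psi_1,\dots,\psi_d\in L_0^2$ with Gram matrix $\preceq I$, and let $\chi(z)\in\mathbb R^d$ have coordinates $\chi_i=\Gamma^{1/2}\psi_i$. Define
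$$K_d=\sup_\psi\mathbb E_\pi\|\chi\|^2,\qquad K_d'=\sup_\psi\big(\mathbb E_\pi\|\chi\|\big)^2.\tag{2}$$

**Lemma 1.** *Under Assumption 3 the following hold.*

1. $K'_d\le K_d\le8d\tau$.
2. *For an irreducible chain on $s$ states, let $\gamma_1\ge\dots\ge\gamma_{s-1}$ be the eigenvalues of $\Gamma$. Then $K_d=\sum_{i\le\min(d,s-1)}\gamma_i$. If the chain is reversible, with nontrivial eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, then $\gamma_i=\frac{1+\lambda_i}{1-\lambda_i}$.*
3. *If the symmetries of a finite chain act transitively on its states, then $K_d'\ge K_d/3$.*
4. *Appending an independent i.i.d. component to the state preserves $\tau$ and increases each of $\sqrt{K_d}$ and $\sqrt{K_d'}$ by at most $\sqrt d$.*

Kemeny's constant, the mean time to hit a state drawn from $\pi$, is the trace of $(I-Q)^{-1}$ on $L^2_0$. Since $\Gamma=(I-Q)^{-1}+(I-Q^*)^{-1}-I$, for $d\ge s-1$ the quantity $K_d$ equals twice this constant minus $(s-1)$.

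From now on, $\Lambda$ is a known number with $\Lambda\ge d^2+K_d$ under Assumption 4, or $\Lambda\ge d^2+K'_d$ under Assumption 4′.

### 2.1 Batching technique

Fix a radius $t>0$. Call a symmetric matrix $A$ *admissible* if $A\succeq tI$ and $\operatorname{tr}A^2\le2dt^2$. For a list $\mathcal A$ of admissible matrices and an even $n$, a *batch* of size $n$ computes
$$\hat g[n](x,\mathcal A)=\frac dn\sum_{i=1}^{n/2}\Big[F(x+A^{(i)}e_i,Z_{2i-1})-F(x-A^{(i)}e_i,Z_{2i})\Big](A^{(i)})^{-1}e_i.$$
Here the $A^{(i)}$ are uniform in $\mathcal A$ and the $e_i$ are uniform on the unit sphere, all independently. The list $(tI)$ gives the random-direction estimator of [1].

In this subsection we work in the *restarted model*, where each batch begins from a fresh sample of $\pi$. The algorithm will imitate this by waiting between batches. In this model $\hat g$ is unbiased for the gradient of
$$f_{\mathcal A}(x)=\mathbb E f(x+Ar),$$
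where $A$ is uniform in $\mathcal A$ and $r$ is uniform in the unit ball (Fact 1).

**Can the probes be fixed in advance?**

**Proposition 1.** *Fix a finite chain as in Lemma 1, a point $x$ and a list $\mathcal A$. There is a noise of variance at most $\sigma^2$ for which*
$$\liminf_{n\to\infty}n\operatorname{tr}\operatorname{Cov}\hat g[n](x,\mathcal A)\ge\frac{d\gamma_1\sigma^2}{4t^2}.$$

So one slow mode can cost a fixed list as much as $d$ slow modes. The resulting error, however, lies in a single direction of $\mathbb R^d$. Admissibility lets us make the probes $\sqrt d$ times longer in that direction.

**Calibration**

The difficulty is that longer probes visit new points, where the noise can be entirely different. The new estimator may therefore be as bad as the old one. We show that its error cannot be strongly *positively correlated* with the old error, so averaging the two makes progress.

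Put $V=\Lambda\sigma^2/t^2$ and
$$m=2\Big\lceil\frac{8d\tau^2}{\Lambda}\Big\rceil,\qquad\beta=1+\frac{8md^3H^2}{\Lambda\sigma^2},\qquad b=\lceil16\beta\ln d\rceil.$$

> **Calibrate**$(x)$. Set $A_1=tI$. For $k=1,\dots,d-1$:
>
> 1. Compute $2b$ separate batches $g_1,g_1',\dots,g_b,g_b'$ of $\hat g[m](x,(A_1,\dots,A_k))$.
> 2. Set $M_k=\frac m{2b}\sum_{i=1}^b(g_i-g_i')(g_i-g_i')^\top+\frac VdI$.
> 3. Set $A_{k+1}=t\,(I+dM_k/\operatorname{tr}M_k)^{1/2}$.
>
> Return $(A_1,\dots,A_d)$.

Every $A_k$ is admissible.

**Lemma 2.** *Let Assumptions 2, 3 and 4 (or 4′) hold, and suppose that*
$$|f(x+y)-f(x-y)|\le2\sigma\quad\text{whenever }\|y\|\le\sqrt{2d}\,t.\tag{3}$$
*In the restarted model, let $\mathcal A=\mathrm{Calibrate}(x)$. Then for every even $n\ge m$,*
$$\mathbb E\big\|\hat g[n](x,\mathcal A)-\nabla f_{\mathcal A}(x)\big\|^2\le\frac{40\Lambda\sigma^2}{t^2n},$$
*where the expectation includes the calibration.*

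### 2.2 Algorithm

**Table 2.** Parameters of Algorithm 1.

| Parameter | Value |
|---|---|
| Smoothing error | $\delta=\mu\varepsilon/24$ |
| Radius and stepsize | $t=\sqrt{\delta/L}$, $\ \eta=1/(2L)$ |
| Contraction rate | $q=\eta\mu/2$ |
| Iterations | $T=\lceil q^{-1}\ln(4R^2/\varepsilon)\rceil$ |
| Batch scale | $\bar n=320\eta^2V/(q\varepsilon)$ |
| Batch size $n_k$ | least even integer $\ge\max\{m,\bar n(1-q/2)^{T-k}\}$ |
| Waiting time | $\ell=\tau\lceil\log_4(16T(2bd+1)R^2/\varepsilon)\rceil$ |

> **Algorithm 1 (Calibrated ZO GD).** For $k=1,\dots,T$:
>
> 1. Set $\mathcal A_k=\mathrm{Calibrate}(x^{k-1})$.
> 2. Set $x^k=\mathrm{Proj}_X\big(x^{k-1}-\eta\,\hat g[n_k](x^{k-1},\mathcal A_k)\big)$.
>
> Before every batch, including those in Calibrate, make $\ell$ oracle calls and discard the answers.

**Theorem 1.** *Let Assumptions 1–3 and 4 (or 4′) hold, and let $\varepsilon\le\frac1d\min\{R^2,\sigma^2/(L\mu R^2)\}$. Algorithm 1 achieves $\mathbb E\|x^T-x^*\|^2\le\varepsilon$ with*
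$$O\Big(\frac{L\Lambda\sigma^2}{\mu^3\varepsilon^2}\Big)+\tilde O\Big(\frac L\mu P\Big)\quad\text{one-point calls, where }P=d^6\tau\Big(1+\frac\tau\Lambda\Big)^3\frac{H^2}{\sigma^2}.$$

**Remark.** The first term contains no logarithms, and the second depends on $\varepsilon$ only through logarithms. If $H=\sigma$ and $\tau\le\Lambda$, the first term dominates once $\mu\varepsilon\le\sigma/d^3$, up to logarithms. We have not optimized $P$.

### 2.3 Lower bounds

Fix an irreducible aperiodic kernel $Q$ on a finite set, with invariant law $\pi$, and fix $\zeta\in(0,1)$. Let $\mathcal P(Q,\zeta)$ be the class of problems (1) with the following properties.

- The state is $Z_k=(S_k,U_k)$. The chain $(S_k)$ is stationary, and its kernel $\tilde Q$ satisfies $|\tilde Q-Q|\le\zeta Q$ entrywise.
- The $U_k$ are i.i.d. uniform on $[-1,1]$ and independent of $(S_k)$. They model ordinary measurement noise.
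- Assumptions 1, 2 and 4 hold with $L=3\mu$, $x^0=0$ and $H=2\sigma/\sqrt{\min_z\pi(z)}$.

Let $\mathcal P'(Q,\zeta)$ be the subclass satisfying Assumption 4′.

**Theorem 2.** *For all sufficiently large $N$, the output $\hat x$ of every randomized algorithm making $N$ calls satisfies*
$$\sup_{\mathcal P(Q,\zeta)}\mathbb E\|\hat x-x^*\|^2\gtrsim\frac\sigma\mu\sqrt{\frac{d^2+K_d(Q)}N}.$$

**Theorem 2′.** *Under the same conditions,*
$$\sup_{\mathcal P'(Q,\zeta)}\mathbb E\|\hat x-x^*\|^2\gtrsim\frac\sigma\mu\sqrt{\frac{d^2+K'_d(Q)/\ln(2d)}N}.$$

The threshold for $N$ depends on $Q,\zeta,d,\mu,\sigma,R$, but the hidden constants are universal.

**Discussion.** The quantities $K_d$ and $K'_d$ are continuous in the kernel. For small $\zeta$, every $\tilde Q$ also satisfies Assumption 3 with $2\tau$ in place of $\tau$. By part 4 of Lemma 1, Theorem 1 then applies to the whole class with $\Lambda\simeq d^2+K_d(Q)$. Hence, for small $\zeta$ and $\varepsilon$, the minimax complexity of $\mathcal P(Q,\zeta)$ is
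$$\Theta\Big(\frac{(d^2+K_d(Q))\,\sigma^2}{\mu^2\varepsilon^2}\Big).$$
The same holds for $\mathcal P'(Q,\zeta)$ with $K'_d$, up to a factor $\ln(2d)$.

The $K_d$ and $K_d'$ parts of the lower bounds hold even for an algorithm that knows $F$ and sees every state. Receiving only one number per step therefore adds only the $d^2$ term, which is already present for independent noise.

## 3 Examples

**Setup.** Table 3 lists transitive chains, so $K_d'\simeq K_d$ by Lemma 1. The resampling chain redraws its state uniformly with probability $1/\tau$, which gives $\Gamma=(2\tau-1)I$. For the lazy walk on the torus $\mathbb Z_s^D$, we have $\tau\simeq s^2$, and the Fourier mode $j\in(-s/2,s/2]^D$ has $1-\lambda\simeq\|j\|^2/s^2$ [21]. Thus $\gamma_i\simeq\tau i^{-2/D}$. Constants here may depend on $D$.

**Table 3.** The term that replaces $d\tau$. Here $k=\min(d,\text{number of states}-1)$.

| Chain | Order of $K_d$ |
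|---|---|
| Resampling, two states | $\tau$ |
| Cycle of any length | $\tau$ |
| Two-dimensional torus | $\tau\ln(1+k)$ |
| Torus of dimension $D\ge3$ | $\tau k^{1-2/D}$ |
| Resampling, any number of states | $\tau k$ |

**Discussion.** With more than $d$ states, the last row recovers the worst case of [1]. On a cycle with $d$ nodes, the bound of [1] is proportional to $d^3$. The true leading term is proportional to $d^2$, as for independent noise.

## References

[1] B. Prokhorov, S. Chebykin, A. Gasnikov, A. Beznosikov. Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity. arXiv:2601.01160.

[2] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.

[3] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

[4] A. Akhavan, M. Pontil, A. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. NeurIPS, 2020.

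[5] T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.

[6] N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.

[7] A. Saha, A. Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. AISTATS, 2011.

[8] E. Hazan, K. Levy. Bandit convex optimization: towards tight bounds. NeurIPS, 2014.

[9] S. Reifenstein, T. Leleu, Y. Yamamoto. Dynamic anisotropic smoothing for noisy derivative-free optimization. arXiv:2405.01731.

[10] K. Choromanski et al. From complexity to simplicity: adaptive ES-active subspaces for blackbox optimization. NeurIPS, 2019.

[11] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

[12] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. arXiv:2112.06969.

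[13] J. Duchi, A. Agarwal, M. Johansson, M. Jordan. Ergodic mirror descent. SIAM J. Optim., 2012.

[14] A. Beznosikov et al. First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938.

[15] M. Even. Stochastic gradient descent under Markovian sampling schemes. arXiv:2302.14428.

[16] Y. A. Biyikoglu, R. Srikant. Non-ergodic Markovian mirror descent with unbounded noise. arXiv:2610.34433.

[17] P. Greenwood, W. Wefelmeyer. Efficiency of empirical estimators for Markov chains. Ann. Statist., 1995.

[18] W. Mou, A. Pananjady, M. Wainwright, P. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770.

[19] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.

[20] T. Loginov et al. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

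[21] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Appendix overview

Appendix B states the non-smooth bound and the obstruction at low accuracy. Appendix C fixes notation. The upper bounds and Proposition 1 are proved in Appendix D, and the minimax lower bounds in Appendix E. Appendix F lists the standard facts we use.

## B Additional results

### B.1 Non-smooth

**Theorem 3.** *Let $f$ be $G$-Lipschitz on $\mathbb R^d$, let Assumptions 2, 3 and 4 (or 4′) hold, and let $\varepsilon\le\min\{R^2,\sigma/(\mu\sqrt d)\}$. With $t=\delta/(\sqrt2G)$ and $\eta=\delta/G^2$, Algorithm 1 achieves $\mathbb E\|x^T-x^*\|^2\le\varepsilon$ with*
$$O\Big(\frac{G^2\Lambda\sigma^2}{\mu^4\varepsilon^3}\Big)+\tilde O\Big(\frac{G^2}{\mu^2\varepsilon}P\Big)\quad\text{one-point calls.}$$

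### B.2 Low accuracy

**Proposition 2.** *Let $d\ge12$, $x^0=0$ and $R^2\ge\sigma\sqrt d/\mu$. For every integer $\tau\geq1$ and every algorithm making $N$ calls, there is a problem on which*
$$\mathbb E\|\hat x-x^*\|^2\gtrsim\frac\sigma\mu\cdot\frac{\tau}{N+\tau}\sqrt{\frac d{\ln(8N)}}.$$
*This problem satisfies Assumptions 1, 2 and 4′ with $L=3\mu$. Its chain has two states, mixing time at most $2\tau$, and $K_d\le2\tau$.*

For $\tau\ge d^2$, the leading term of Theorem 1 alone would give an error of order $(\sigma/\mu)\sqrt{\tau/N}$. Proposition 2 rules this out when $1\le N/\tau\ll d/\ln N$. So the second term of Theorem 1 cannot simply be deleted.

## C Notations and definitions

On $L_0^2$, let
$$\Gamma_n=I+\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\big(Q^k+(Q^*)^k\big).$$
Then $\langle\phi,\Gamma_n\phi\rangle=\frac1n\operatorname{Var}\sum_{k=1}^n\phi(Z_k)$, so $\Gamma_n\succeq0$.

For a fixed $x$ and an admissible $A$, define operators $B_A,J_A:\mathbb R^d\to L_0^2$ by
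$$(B_Av)(z)=d\,\mathbb E_e\big[h(x+Ae,z)\langle A^{-1}e,v\rangle\big],\qquad J_A=\Gamma_m^{1/2}B_A.$$
Let $B_{\mathcal A}$ be the average of $B_A$ over the list $\mathcal A$. For such operators, $\langle W,J\rangle=\operatorname{tr}(W^*J)$.

## D Proofs of upper bounds

### D.1 Long-run covariance

Let $\Pi\phi=\mathbb E_\pi\phi$. The operator $Q^k-\Pi$ has norm at most $2$ on $L^1(\pi)$ and at most $2\cdot4^{-\lfloor k/\tau\rfloor}$ on $L^\infty(\pi)$. By Riesz–Thorin interpolation, $Q^k$ has norm at most $2\cdot2^{-\lfloor k/\tau\rfloor}$ on $L_0^2$. Therefore
$$\|\Gamma\|\le1+4(2\tau-1)\le8\tau,\qquad\|\Gamma_n-\Gamma\|\le\frac4n\sum_{k\ge1}k\,2^{-\lfloor k/\tau\rfloor}\le\frac{16\tau^2}n.$$
In particular $\Gamma\succeq0$, and the choice of $m$ gives
$$\|\Gamma_n-\Gamma\|\le\Lambda/d\quad\text{for }n\ge m.\tag{4}$$

*Proof of Lemma 1.* Part 1 follows from Jensen's inequality and $\|\Gamma\|\le8\tau$.

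For part 2, let $\Psi:\mathbb R^d\to L_0^2$ have columns $\psi_i$. Then $\mathbb E_\pi\|\chi\|^2=\operatorname{tr}(\Gamma\Psi\Psi^*)$, where $0\preceq\Psi\Psi^*\preceq I$ and $\operatorname{tr}\Psi\Psi^*\le d$. The maximum is attained by the top eigenvectors. In the reversible case, $\Gamma=(I+Q)(I-Q)^{-1}$.

For part 3, note that each eigenspace $E$ of $\Gamma$ is invariant under the symmetries. Hence an orthonormal basis $(\phi_j)$ of $E$ satisfies $\sum_j\phi_j(z)^2=\dim E$ at every $z$. Take the $\psi_i$ to be top eigenvectors, with a uniformly random orthonormal frame in the last eigenspace used.

Suppose this frame has $j$ vectors and the eigenspace has dimension $D$. The squared length of the projection of a fixed unit vector onto the frame has mean $j/D$ and second moment $\frac{j(j+2)}{D(D+2)}\le3(j/D)^2$. So for each $z$, the variable $Y=\|\chi(z)\|^2$ has $\mathbb EY=K_d$ and $\mathbb EY^2\le3K_d^2$. Hölder's inequality gives $\mathbb E\sqrt Y\ge\sqrt{K_d/3}$. Now average over $z$ and choose the best frame.

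For part 4, let the new state be $(S,U)$, with $U$ the i.i.d. component. The total variation distances in Assumption 3 are unchanged for $k\ge1$. Split $\psi_i=\mathbb E[\psi_i\mid S]+\psi_i^\perp$. Both families have Gram matrix $\preceq I$. The new operator $\Gamma$ acts as the old one on the first family. It acts as the identity on the second, which is annihilated by the kernel and by its adjoint. The triangle inequality finishes the proof. ∎

### D.2 Inequalities for gradient approximation

**Lemma 3.** *In the restarted model, for a fixed list $\mathcal A$,*
$$n\operatorname{Cov}\hat g[n]=B_{\mathcal A}^*\Gamma_nB_{\mathcal A}+D_n,\qquad D_n\succeq0.$$
*If (3) holds, then $\operatorname{tr}D_n\le8V$ and $\|\hat g[n]\|\le2dH/t$.*

*Proof.* As in [1], we condition on the trajectory. By Fact 1 and the symmetry of $e$,
$$\mathbb E\big[\langle\hat g[n],v\rangle\mid Z_1,\dots,Z_n\big]=\langle\nabla f_{\mathcal A}(x),v\rangle+\frac1n\sum_{k=1}^n(B_{\mathcal A}v)(Z_k).$$
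The law of total covariance gives the identity, with $D_n=n\,\mathbb E\operatorname{Cov}(\hat g[n]\mid Z_1,\dots,Z_n)$.

Given the trajectory, the $n/2$ summands of $\hat g[n]$ are independent. Since $\|Ae\|\le\sqrt{2d}\,t$, condition (3) shows that each difference of oracle values has second moment at most $(4\sigma)^2$ and absolute value at most $4H$. Also $\|A^{-1}e\|\le1/t$. Hence $\operatorname{tr}D_n\le8d^2\sigma^2/t^2\le8V$ and $\|\hat g[n]\|\le2dH/t$. ∎

*Proof of Proposition 1.* By the trace constraint, some coordinate vector $u$ has $\mathbb E_A\|Au\|^2\le2t^2$. Let $\psi$ be a unit eigenvector for $\gamma_1$, and set $h(x+y,z)=\sigma\operatorname{sign}\langle u,y\rangle\,\psi(z)$.

For $w\neq0$ we have $\mathbb E[e\operatorname{sign}\langle w,e\rangle]=c_dw/\|w\|$, where $c_d=\mathbb E|\langle u,e\rangle|\ge(2d)^{-1/2}$. Thus $B_{\mathcal A}u=a\sigma\psi$, and Jensen's inequality gives
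$$a=d\,c_d\,\mathbb E_A\|Au\|^{-1}\ge\frac{\sqrt d}{2t}.$$
By Lemma 3, $n\operatorname{tr}\operatorname{Cov}\hat g[n]\ge a^2\sigma^2\langle\psi,\Gamma_n\psi\rangle\to a^2\sigma^2\gamma_1$. ∎

The next lemma is the only step of the upper bound that uses $K_d$ or $K'_d$.

**Lemma 4.** *Every admissible $A$ satisfies $\|J_AA\|_*\le2t\sqrt{dV}$ and $\|J_A\|_F^2\le4dV$.*

*Proof.* Put $C=B_AA$. Then $(Cv)(z)=\langle c(z),v\rangle$, where $c(z)=d\,\mathbb E_e[h(x+Ae,z)e]$. The coordinates of $\sqrt d\,e$ are orthonormal random variables, so Bessel's inequality gives
$$\|c(z)\|^2\le d\,\mathbb E_eh(x+Ae,z)^2.$$
Hence $\|C\|_F^2=\mathbb E_\pi\|c\|^2\le d\sigma^2$, and
$$\|B_A\|_F^2\le d\sigma^2/t^2.\tag{5}$$
Under Assumption 4′ we also have $\|c(z)\|^2\le d\sigma^2$ for every $z$.

Take a singular value decomposition of $\Gamma^{1/2}C$. Its right vectors $v_i$ form an orthonormal basis of $\mathbb R^d$, and its left vectors $\psi_i\in L_0^2$ are orthonormal or zero. With $\chi_i=\Gamma^{1/2}\psi_i$,
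$$\|\Gamma^{1/2}C\|_*=\sum_i\langle\chi_i,Cv_i\rangle=\mathbb E_\pi\sum_i\chi_i\langle c,v_i\rangle\le\mathbb E_\pi\big[\|\chi\|\,\|c\|\big]\le\sigma\sqrt{d\Lambda}.$$
Under Assumption 4, the last step is Cauchy–Schwarz together with the definition of $K_d$. Under Assumption 4′, it is the pointwise bound on $c$ together with the definition of $K_d'$.

By (4) and Fact 2, $\|\Gamma_m^{1/2}-\Gamma^{1/2}\|\le\sqrt{\Lambda/d}$. Also $\|C\|_*\le\sqrt d\,\|C\|_F\le d\sigma$. Therefore
$$\|J_AA\|_*=\|\Gamma_m^{1/2}C\|_*\le2\sigma\sqrt{d\Lambda}=2t\sqrt{dV}.$$
Finally, $\|J_A\|_F\le\|J_AA\|_*\|A^{-1}\|\le2\sqrt{dV}$. ∎

### D.3 Proof of Lemma 2

Write $J_k=J_{A_k}$ and $W_k=\frac1k\sum_{j\le k}J_j$. Fix $k<d$, and let $\mathbb E_k$ denote expectation given $A_1,\dots,A_k$. Let $\Sigma_k$ be $m$ times the conditional covariance of one batch in round $k$. Lemma 3 gives
$$\bar M_k:=\mathbb E_kM_k=\Sigma_k+\frac VdI\succeq W_k^*W_k,\qquad\operatorname{tr}\bar M_k\le\|W_k\|_F^2+9V.\tag{6}$$

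*Step 1: the empirical covariance.* Consider the $b$ matrices
$$\bar M_k^{-1/2}\Big[\frac m2(g_i-g'_i)(g_i-g_i')^\top+\frac VdI\Big]\bar M_k^{-1/2}.$$
Conditionally, they are independent and positive semidefinite, with mean $I$. By Lemma 3, their norms are at most $1+\frac dV\cdot\frac{8md^2H^2}{t^2}=\beta$. By Fact 3, the event $\mathcal E=\{M_k\succeq\bar M_k/2\}$ fails with conditional probability at most $de^{-b/(8\beta)}\le1/d$.

*Step 2: the correlation between the old and new errors.* On $\mathcal E$, the definition of $A_{k+1}$ and (6) give
$$A_{k+1}^2\succeq\frac{dt^2}{2\operatorname{tr}M_k}W_k^*W_k,\qquad\text{so}\qquad\|W_kA_{k+1}^{-1}\|^2\le\frac{2\operatorname{tr}M_k}{dt^2}.$$
The operator and nuclear norms are dual. Hence on $\mathcal E$, by Lemma 4,
$$\langle W_k,J_{k+1}\rangle=\langle W_kA_{k+1}^{-1},J_{k+1}A_{k+1}\rangle\le\sqrt{8V\operatorname{tr}M_k}\le\tfrac14\operatorname{tr}M_k+8V.$$
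Outside $\mathcal E$, Lemma 4 and Cauchy–Schwarz bound the same inner product by $4dV$. Taking expectations and using (6),
$$\mathbb E_k\langle W_k,J_{k+1}\rangle\le\tfrac14\big(\|W_k\|_F^2+9V\big)+8V+4V\le\tfrac14\|W_k\|_F^2+15V.$$

*Step 3: the recursion.* Let $a_k=\mathbb E\|W_k\|_F^2/V$. Squaring $(k+1)W_{k+1}=kW_k+J_{k+1}$ gives
$$(k+1)^2a_{k+1}\le\big(k^2+\tfrac k2\big)a_k+30k+4d.$$
We claim that $a_k\le20+8d/k$. For $k=1$ this follows from Lemma 4. If it holds for $k$, the right side above is at most
$$20k^2+40k+8d(k+1)\le20(k+1)^2+8d(k+1),$$
which proves it for $k+1$. In particular, $a_d\le28$.

*Step 4: longer batches.* For $n\ge m$, inequalities (4) and (5) give
$$\operatorname{tr}(B_{\mathcal A}^*\Gamma_nB_{\mathcal A})\le\|W_d\|_F^2+\frac{2\Lambda}d\|B_{\mathcal A}\|_F^2\le\|W_d\|_F^2+2V.$$
Apply Lemma 3 conditionally on $\mathcal A$. The mean squared error is at most $(28+2+8)V/n\le40V/n$. ∎

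### D.4 Proof of Theorems 1 and 3

*The parameters.* We first check (3) at every $x\in X$, and that $q<1$.

In the smooth case, $2dt^2=d\mu\varepsilon/(12L)\le R^2$. All relevant points therefore lie within distance $3R$ of $x^*$, where $\|\nabla f\|\le3LR$. Moreover, $(3LR)^2\cdot2dt^2=\frac34L\mu R^2d\varepsilon\le\sigma^2$, which gives (3). Here $q=\mu/(4L)\le1/4$.

In the non-smooth case, $G\sqrt{2d}\,t=\sqrt d\,\delta\le\sigma$, which gives (3). Some point of $X$ is at distance at least $R$ from $x^*$, so strong convexity forces $\mu R\le2G$. Hence $q=\mu^2\varepsilon/(48G^2)\le1/12$.

*The smoothed functions.* For admissible $A$, we have $\mathbb E\|Ar\|^2=\operatorname{tr}A^2/(d+2)\le2t^2$. So in both cases $f_{\mathcal A}$ is convex and $f\le f_{\mathcal A}\le f+\delta$, for every list $\mathcal A$. Writing $\Delta=f(x)-f(x^*)$, we obtain
$$\langle\nabla f_{\mathcal A}(x),x-x^*\rangle\ge\Delta-\delta,\qquad\eta\|\nabla f_{\mathcal A}(x)\|^2\le\Delta+\delta.\tag{7}$$
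The first inequality is convexity. The second follows from $\|\nabla f_{\mathcal A}\|^2\le2L(f_{\mathcal A}-\inf f_{\mathcal A})$ in the smooth case, and from $\|\nabla f_{\mathcal A}\|\le G$ in the non-smooth case. Since (7) holds for every list, the list may change between iterations.

*The restarted model.* Let $\rho_k=\mathbb E\|x^k-x^*\|^2$. Given $x^{k-1}$ and $\mathcal A_k$, the batch in step 2 of Algorithm 1 is unbiased for $\nabla f_{\mathcal A_k}(x^{k-1})$. Projection onto $X$ does not increase the distance to $x^*$. By (7) and Lemma 2,
$$\rho_k\le\rho_{k-1}-\eta\,\mathbb E[f(x^{k-1})-f(x^*)]+3\eta\delta+\frac{40\eta^2V}{n_k}\le(1-q)\rho_{k-1}+3\eta\delta+\frac{40\eta^2V}{n_k}.$$
Unrolling and using $1-q\le(1-q/2)^2$,
$$\rho_T\le e^{-qT}R^2+\frac{6\delta}\mu+\frac{40\eta^2V}{\bar n}\sum_{j\ge0}\Big(1-\frac q2\Big)^j\le\frac{3\varepsilon}4.$$

*The actual chain.* Condition on everything that precedes a waiting period. The first state of the next batch then has a law within total variation $4^{-\ell/\tau}$ of $\pi$. There are at most $T(2bd+1)$ batches. Coupling them one at a time, we make the actual and restarted runs agree except with probability $\varepsilon/(16R^2)$. The squared error never exceeds $4R^2$, so the actual run has $\mathbb E\|x^T-x^*\|^2\le\varepsilon$.

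*The number of calls.* The total is at most
$$\frac{2\bar n}q+T(2bd+1)(m+\ell+2),\qquad\text{where}\quad\frac{2\bar n}q=\frac{2560\,\Lambda\sigma^2}{t^2\mu^2\varepsilon}.$$
Substituting $t$ gives the two leading terms. For the rest, note that $m\lesssim d\tau(1+\tau/\Lambda)$ and $\beta\lesssim d^4(1+\tau/\Lambda)^2H^2/\sigma^2$. The second summand is therefore $\tilde O(TP)$. Finally, $T=\tilde O(L/\mu)$ in the smooth case and $T=\tilde O(G^2/(\mu^2\varepsilon))$ in the non-smooth case. ∎

## E Lower bounds

Throughout E.1–E.3, $\theta=1/(4\sqrt N)$. The symbols $O(\cdot)$ and $o(1)$ refer to $N\to\infty$ with all other parameters fixed. We identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$, and write $\odot$ for the coordinatewise product.

### E.1 Reduction to testing

We use a form of Assouad's argument that allows a few exceptional instances.

**Lemma 5.** *Let $k\le d$ and $c\in\mathbb R^k$. Consider problems indexed by $\omega\in\{\pm1\}^k$, with objectives $f_\omega(x)=\mu\|x\|^2+p_\omega(x)$. Suppose that flipping one sign of $\omega$ changes the law of the output by at most $1/2$ in total variation. Suppose also that, for all $\omega$ in a set $\Omega$ containing at least $15/16$ of the cube,*
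$$\sup_x\|\nabla^2p_\omega(x)\|\le\frac\mu{10},\qquad\|\nabla p_\omega(0)-c\odot\omega\|\le\frac{\|c\|}{20}.$$
*Then $\mathbb E_\omega\|\hat x-x_\omega^*\|^2\ge\|c\|^2/(50\mu^2)$ for some $\omega\in\Omega$.*

*Proof.* For $\omega\in\Omega$, the function $f_\omega$ is $\mu$-strongly convex and $3\mu$-smooth. Put $y_\omega=-c\odot\omega/(2\mu)$ and $r=\|c\|/(2\mu)$. For $\omega\in\Omega$ the hypotheses give $\|\nabla f_\omega(y_\omega)\|\le\mu r/5$, so $\|x^*_\omega-y_\omega\|\le r/5$.

Let $\hat y$ be the projection of $\hat x$ onto the box with vertices $y_\omega$, and let $\omega$ be uniform on the whole cube. Pair the indices that differ only in coordinate $i$. The two laws in each pair overlap in mass at least $1/2$, and $(y-a)^2+(y+a)^2\ge2a^2$. Hence $\mathbb E(\hat y_i-y_{\omega,i})^2\ge\frac12(c_i/2\mu)^2$. Summing over $i$ gives $\mathbb E\|\hat y-y_\omega\|^2\ge r^2/2$.

The indices outside $\Omega$ contribute at most $4r^2/16$. So some $\omega\in\Omega$ has $\mathbb E_\omega\|\hat x-y_\omega\|^2\ge r^2/4$. By Minkowski's inequality, $(\mathbb E_\omega\|\hat x-x_\omega^*\|^2)^{1/2}\ge r/2-r/5$, which proves the claim. ∎

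In each application $\|c\|\to0$, so $x_\omega^*\in X$ for all $\omega\in\Omega$ once $N$ is large.

### E.2 Perturbing the kernel

The construction below uses the efficient scores of [17, 18].

**Lemma 6.** *Let $\psi_1,\dots,\psi_k\in L_0^2$ have norms at most $1$, and let $\chi_i=\Gamma^{1/2}\psi_i$. For large $N$ there are kernels $Q_\omega$, $\omega\in\{\pm1\}^k$, with $|Q_\omega-Q|\le\zeta Q$ and with invariant laws*
$$\pi_\omega(z)=\pi(z)\big(1+\theta\langle\omega,\chi(z)\rangle+O(\theta^2)\big).\tag{8}$$
*Flipping one sign of $\omega$ changes the law of the stationary trajectory of length $N$ by at most $1/2$ in total variation.*

*Proof.* For $\phi\in L_0^2$, put $\hat\phi=(I-Q)^{-1}\phi$ and $\xi_\phi(z,z')=\hat\phi(z')-Q\hat\phi(z)$. Then $\sum_{z'}Q(z,z')\xi_\phi(z,z')=0$. Since $Q\hat\phi=\hat\phi-\phi$,
$$\sum_{z,z'}\pi(z)Q(z,z')\,\xi_\phi\,\xi_{\varphi}=\langle\hat\phi,\hat\varphi\rangle-\langle Q\hat\phi,Q\hat\varphi\rangle=\langle\Gamma\phi,\varphi\rangle.\tag{9}$$
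Let $\phi_i=(\Gamma^{1/2})^+\psi_i$, where $+$ denotes the pseudoinverse. Then $\Gamma\phi_i=\chi_i$ and $\langle\Gamma\phi_i,\phi_i\rangle\le1$. Define
$$Q_\omega(z,z')=Q(z,z')\Big(1+\theta\sum_i\omega_i\xi_{\phi_i}(z,z')\Big).$$
For large $N$, this is a stochastic matrix with $|Q_\omega-Q|\le\zeta Q$.

For $\phi\in L_0^2$, invariance of $\pi_\omega$ gives
$$\mathbb E_{\pi_\omega}\phi=\mathbb E_{\pi_\omega}(Q_\omega-Q)\hat\phi=\theta\sum_i\omega_i\sum_{z,z'}\pi_\omega(z)Q(z,z')\,\xi_{\phi_i}\xi_\phi.$$
This shows first that $\pi_\omega-\pi=O(\theta)$. Replacing $\pi_\omega$ by $\pi$ on the right and applying (9) then gives (8).

Now flip $\omega_i$. Apply the chain rule for the Kullback–Leibler divergence, and bound each term by the chi-square divergence. The initial state contributes $O(\theta^2)$. By (9), each transition contributes at most $4\theta^2(1+o(1))$. The total is at most $1/4+o(1)$, and Pinsker's inequality finishes the proof. ∎

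### E.3 Proof of Theorems 2 and 2′

It suffices to prove the $d^2$ term and each spectral term separately.

**The dimension term.** This rate is known [3, 4]. We give a version with uniformly bounded noise, which serves both theorems. Let
$$p_\omega(x)=\alpha\sum_{i=1}^d\omega_i\sin(x_i/r),\qquad r^2=10\alpha/\mu,\tag{10}$$
with $\alpha=\sigma\theta/2$. Keep the kernel $Q$, and use the oracle
$$F_\omega(x,(S,U))=\mu\|x\|^2+\frac\sigma2\operatorname{sign}\Big(p_\omega(x)-\frac\sigma2U\Big).$$
For large $N$ we have $|p_\omega|\le\sigma/2$. The mean of the oracle is then $f_\omega$, and $|h|\le\sigma$.

The sign has mean $2p_\omega(x)/\sigma=o(1)$, and flipping one $\omega_i$ changes this mean by at most $2\theta$. Each adaptive query thus contributes at most $4\theta^2(1+o(1))$ to the Kullback–Leibler divergence. By Pinsker's inequality, Lemma 5 applies with $c_i=\alpha/r$. Here $\|c\|^2=\mu\sigma\theta d/20$, as required.

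**The spectral terms.** We use the kernels of Lemma 6 and a single oracle for all $\omega$:
$$F(x,z)=\mu\|x\|^2+u(x,z)-\mathbb E_\pi u(x,\cdot),$$
where $z$ is the finite component of the state. The output is then a function of the trajectory and the random seed, so the total variation condition of Lemma 5 holds. Under $Q_\omega$,
$$p_\omega(x)=\sum_z\big(\pi_\omega(z)-\pi(z)\big)u(x,z),\qquad h(x,z)=u(x,z)-\mathbb E_{\pi_\omega}u(x,\cdot).$$
We may assume $\Gamma\neq0$. It remains to choose $\psi$ and $u$.

*Bounded variance.* Let $\psi_1,\dots,\psi_k$, with $k\le d$, be orthonormal top eigenvectors of $\Gamma$ with $\gamma_i>0$ and $\sum_i\gamma_i=K_d$. Set
$$u(x,z)=\sum_ia_i\psi_i(z)\sin\frac{x_i}{r_i},\qquad a_i=\frac\sigma2\sqrt{\frac{\gamma_i}{K_d}},\qquad\alpha_i=\theta a_i\sqrt{\gamma_i},\qquad r_i^2=\frac{20\alpha_i}\mu.$$
Then $\mathbb E_{\pi_\omega}h^2\le(1+o(1))\sum_ia_i^2\le\sigma^2$, and consequently $|h|\le\sigma/\sqrt{\min_z\pi_\omega(z)}\le H$. By (8),
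$$p_\omega(x)=\sum_i\alpha_i\big(\omega_i+o(1)\big)\sin(x_i/r_i),$$
where the $o(1)$ terms do not depend on $x$. So Lemma 5 applies, with $\Omega$ the whole cube and $c_i=\alpha_i/r_i$. Since
$$\|c\|^2=\frac\mu{20}\sum_i\alpha_i=\frac{\mu\sigma\theta\sqrt{K_d}}{40},$$
Theorem 2 follows.

*Uniformly bounded noise.* By compactness, some family $\psi$ attains $K_d'$. Put $\nu(z)=\chi(z)/\|\chi(z)\|$, with $\nu=0$ where $\chi=0$, and let
$$\Sigma=\mathbb E_\pi\big[\|\chi\|\,\nu\nu^\top\big],\qquad\text{so that}\quad\operatorname{tr}\Sigma=\sqrt{K_d'}.$$
Applying an orthogonal matrix to the family $\psi$, we may assume that $\Sigma$ is diagonal. If $\Sigma_{ii}=0$, then $\chi_i\equiv0$, and we drop that coordinate. Thus $\Sigma$ is invertible, of size $k\le d$. Set
$$u(x,z)=\frac\sigma2\sin\frac{\langle\Sigma^{-1/2}\nu(z),x\rangle}r,\qquad a=\sqrt{2\ln(32d)},\qquad r^2=\frac{10\sigma\theta a}\mu.$$
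Then $|h|\le\sigma$. By (8),
$$\nabla p_\omega(0)=\frac{\sigma\theta}{2r}\big(\Sigma^{1/2}\omega+O(\theta)\big),\qquad\sup_x\|\nabla^2p_\omega(x)\|\le\frac{\sigma\theta}{2r^2}\big(\|T_\omega\|+O(\theta)\big),$$
where
$$T_\omega=\mathbb E_\pi\big[|\langle\omega,\nu\rangle|\,Y\big],\qquad Y=\|\chi\|\,\Sigma^{-1/2}\nu\nu^\top\Sigma^{-1/2}.$$
Since $Y\succeq0$ and $\mathbb E_\pi Y=I_k$,
$$\|T_\omega\|\le a+\mathbb E_\pi\big[(|\langle\omega,\nu\rangle|-a)_+\operatorname{tr}Y\big].$$
For uniform $\omega$, Hoeffding's inequality bounds the mean of the last term by
$$k\int_a^\infty2e^{-v^2/2}\,dv\le2de^{-a^2/2}=\frac1{16}.$$
By Markov's inequality, $\|T_\omega\|\le a+1$ on a set $\Omega$ containing at least $15/16$ of the cube. As $a>2$, for large $N$ the Hessian bound on $\Omega$ is at most $\sigma\theta a/r^2=\mu/10$. Lemma 5 therefore applies with $c_i=\sigma\theta\sqrt{\Sigma_{ii}}/(2r)$, and
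$$\|c\|^2=\frac{\mu\sigma\theta\sqrt{K_d'}}{40a}.$$
This proves Theorem 2′. ∎

### E.4 Proof of Proposition 2

A state that is never visited lets mean-zero noise act as a deterministic error. We combine this observation with the hiding argument for erroneous oracles [19, 20].

Let $w=\frac\tau{4(N+\tau)}$ and $\pi=(1-w,w)$ on $\{0,1\}$. At each step, the chain resamples its state from $\pi$ with probability $1/\tau$. Its mixing time is at most $2\tau$, and $K_d=2\tau-1$.

Take $f_\omega=\mu\|x\|^2+p_\omega$, with $p_\omega$ as in (10) and $\alpha=w\sigma/\sqrt{2d\ln(8N)}$. The minimizer is $-y\omega$, where $y/r=\frac1{20}\cos(y/r)$. Thus $r/21\le y\le r/20$, and the minimizer lies in $X$. Let $\tilde p_\omega=p_\omega\mathbf 1\{|p_\omega|\le w\sigma\}$, and define
$$h(x,0)=-\tilde p_\omega(x),\qquad h(x,1)=\frac{1-w}w\,\tilde p_\omega(x).$$
This noise has mean zero and satisfies $|h|\le\sigma$.

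Draw $\omega$ uniformly. Compare the actual run with a reference run that uses the same seed and always receives the answer $\mu\|x\|^2$. The reference run is independent of $\omega$. Each of the following events has probability at most $1/4$.

- The chain visits state $1$. This has probability at most $w(1+N/\tau)$.
- Some reference query has $|p_\omega(x)|>w\sigma$. By Hoeffding's inequality, this has probability at most $2N\exp(-w^2\sigma^2/(2d\alpha^2))$.
- The reference output has $\hat x_i\omega_i\ge0$ in fewer than $d/4$ coordinates. By Hoeffding's inequality, this has probability at most $e^{-d/8}$.

With probability at least $1/4$, none of them occurs. The two runs then coincide, and the squared error is at least $dy^2/4\gtrsim d\alpha/\mu$. Some fixed $\omega$ therefore satisfies the stated bound. ∎

## F Basic facts

**Fact 1 (smoothing identity [2, 7]).** Let $f$ be continuous and let $A$ be symmetric and invertible. Let $r$ be uniform in the unit ball and $e$ uniform on the unit sphere. Then $\nabla_x\mathbb E f(x+Ar)=d\,\mathbb E[f(x+Ae)A^{-1}e]$.

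**Fact 2.** Bounded positive semidefinite operators satisfy $\|S^{1/2}-T^{1/2}\|\le\|S-T\|^{1/2}$. Indeed, the square root is operator monotone, so $S\preceq T+aI$ implies $S^{1/2}\preceq(T+aI)^{1/2}\preceq T^{1/2}+\sqrt a\,I$.

**Fact 3 (matrix Chernoff bound [22]).** Let $X_1,\dots,X_b$ be independent positive semidefinite $d\times d$ matrices with $\mathbb EX_i=I$ and $\|X_i\|\le\beta$. Then
$$\mathbb P\Big(\lambda_{\min}\Big(\frac1b\sum_iX_i\Big)\le\frac12\Big)\le d\,e^{-b/(8\beta)}.$$
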